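\documentclass[12pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\eps}{\varepsilon}
\newcommand{\bP}{\mathbf P}
\newcommand{\cB}{\mathcal B}
\newcommand{\Var}{\operatorname{Var}}

\title{Transferring Asymptotic Refinements\\ from Identical to Heterogeneous Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Higher-order accuracy of tests is mostly proved for i.i.d.\ data, whereas clusters differ in size, regressors, and error distribution. We show that the i.i.d.\ theory carries over at every order. If the null hypothesis holds cluster by cluster, every smooth test keeps its i.i.d.\ order of accuracy and its leading error term under heterogeneity, conditionally on the regressors. This happens although the null distribution of the $t$-statistic depends on parameters that cannot be estimated. In particular, the $k$-level symmetric pairs cluster bootstrap has size error $O(G^{-k-1})$ with $G$ clusters, even with discrete regressors. We then determine what survives when the null holds only on average, as under heterogeneous treatment effects. No one-sided test with the local power of the $t$-test is then third-order accurate, and we find the sharp constant. For two-sided tests, robustness is governed by local unbiasedness. This gives confidence intervals for a regression coefficient that are valid to any prescribed order when the conditional mean is misspecified.

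\begin{description}
\item[Keywords:] Cluster robust inference, Edgeworth expansion, Iterated bootstrap, Heterogeneous effects
\item[JEL Classification:] C12, C15, C21
\end{description}
\end{abstract}

\section{Introduction}

Researchers who cluster their standard errors rarely believe that their clusters are alike. Yet the tools for improving on the normal approximation were developed for identically distributed observations. These include inverted Edgeworth expansions \citep{hall83} and the iterated bootstrap \citep{beran87,hallmartin88}. Which of these refinements are real when each of $G$ clusters has its own distribution?

\citet{gu26} give an answer for one procedure. They construct an analytical two-sided critical value with size error $o(G^{-1})$, conditionally on the regressors. Their calculation contains a notable cancellation. Several terms involve a parameter $\theta$ that measures the dispersion of the score variances across clusters. With one draw per cluster, $\theta$ cannot be estimated, but it drops out of their final formula. It returns in the next term of the expansion (Remark \ref{rem:theta}). The strategy of estimating the heterogeneous Edgeworth expansion therefore stops where they stop.

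In this paper, we show that their cancellation is the first case of a general principle. Suppose that the null holds cluster by cluster and that a smooth test has size error $O(G^{-r/2})$ under i.i.d.\ sampling. Then its rejection probability under heterogeneity is within $O(G^{-r/2-1})$ of its rejection probability under i.i.d.\ sampling from the pooled distribution (Theorem \ref{thm:transfer}). Each improvement in i.i.d.\ accuracy thus pushes the inestimable parameters to a higher order. As an application, we prove refinements of every order for the iterated pairs cluster bootstrap with discrete regressors and non-identical clusters (Theorem \ref{thm:boot}). \citet{gu26} report finding no sufficient condition for any refinement of the pairs bootstrap in this setting.

We also locate the boundary of the principle. With heterogeneous effects, the null holds only on average over the clusters. To first order this makes the $t$-test conservative \citep[see][]{aiz14}. At higher order it can cause over-rejection. If the slope of the i.i.d.\ local power function at the null has order $G^{-q/2}$, the worst over-rejection has order $G^{-q-1}$ (Theorems \ref{thm:average} and \ref{thm:lower}). For one-sided tests of a mean, it equals $\phi(z)(\theta-1)/(8zG)$ to leading order, where $z$ is the normal critical value. No test with the same local power avoids this without becoming conservative under i.i.d.\ sampling. For two-sided tests, the slope can be removed to any order, and the over-rejection disappears with it.

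Earlier higher-order results for heterogeneous data treat particular procedures at low orders. \citet{liu88} and \citet{liusingh95} study the i.i.d.\ bootstrap with non-identical observations. \citet{chen93} obtains a Bartlett correction for empirical likelihood in fixed-design regression, and \citet{mykland95} studies such statistics for martingales. \citet{dmn19} show that the wild cluster bootstrap does not achieve a third-order refinement with skewed scores. Our result applies to all smooth tests and all orders, and its proof computes no Edgeworth polynomial.

Comparisons of heterogeneous samples with pooled i.i.d.\ samples have a long history. \citet{hoeffding56} shows that the i.i.d.\ case is extremal for the tails of Bernoulli sums, and \citet{hnw24} bound the divergence between the two sampling models. For a symmetric test that is \emph{exactly} similar on a convex set of laws, transfer follows from polarization, as in \citet{halmos46}. Approximate similarity does not transfer in general (Remark \ref{rem:smooth}). For nonnegative observations, \citet{zd26} give finite-sample valid tests that allow heterogeneity when each conditional mean satisfies the null.

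Section \ref{sec:transfer} contains the transfer theorem and its application to the bootstrap. Section \ref{sec:average} treats heterogeneous effects, and Section \ref{sec:conclusion} closes with limitations. Proofs are in the appendix.

\section{Transferring Refinements to Heterogeneous Clusters}\label{sec:transfer}

\subsection{The Setup}

We observe independent vectors $V_1,\dots,V_G\in\mathbb R^d$. Their laws form an \emph{array} $\bP=(P_1,\dots,P_G)$, which may change with $G$. All laws have finite moments of all orders. Let $\bar P=G^{-1}\sum_gP_g$ be the pooled law and $\hat P$ the empirical law, and put $\eps=G^{-1/2}$.

Let $\tau$ be a $C^\infty$ function on an open set $\mathcal O\subset\mathbb R^d$. For a law $Q$, write
$$
\tau(Q)=\tau(E_QV),\qquad \sigma^2(Q)=\Var_Q\{\nabla\tau(E_QV)'V\}.
$$
We call $Q$ \emph{nondegenerate} if $E_QV\in\mathcal O$ and $\sigma(Q)>0$, and a \emph{null law} if in addition $\tau(Q)=c_0$. We test $H_0:\tau(\bar P)=c_0$ at level $\alpha\in(0,1/2)$ using
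$$
t=\sqrt G\,\{\tau(\hat P)-c_0\}/\sigma(\hat P).
$$
The null holds \emph{cluster by cluster} if $\sum_gw_gP_g$ is a null law for all probability vectors $w$ near $(1/G,\dots,1/G)$.

The main example is the regression $Y_g=X_g\beta+u_g$, where the errors are independent across $g$ given all regressors $\mathbf X$. Let $V_g$ collect $X_g'X_g$ and $X_g'Y_g$, let $P_g$ be its law given $\mathbf X$, and set $\tau(Q)=\lambda'(E_QX'X)^{-1}E_QX'Y$. Then $t$ is the usual cluster robust $t$-statistic. If $E[u_g\mid\mathbf X]=0$ and $\lambda'\beta=c_0$, the null holds cluster by cluster.

A \emph{smooth functional} is a $C^\infty$ function of finitely many moments of $Q$, defined on the open set of moment vectors where $E_QV\in\mathcal O$ and $\sigma^2(Q)>0$. A \emph{smooth test} has critical values
$$
c_\pm(Q)=z+\sum_{j\ge1}\eps^ja_{\pm,j}(Q),
$$
where the sum is finite and the $a_{\pm,j}$ are smooth functionals. A one-sided test has $z=\Phi^{-1}(1-\alpha)$ and rejects when $t>c_+(\hat P)$. A two-sided test has $z=\Phi^{-1}(1-\alpha/2)$ and also rejects when $t<-c_-(\hat P)$. The decision is arbitrary when $\hat P$ is degenerate. The critical values of \citet{hall83} and \citet{gu26} have this form. We write $R_G(\bP)$ for the rejection probability, and $R_G(Q)$ when every $P_g$ equals $Q$.

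Put $\ell=\nabla\tau(E_{\bar P}V)$ and
$$
\sigma_g^2=\Var(\ell'V_g),\qquad \bar\sigma^2=\frac1G\sum_g\sigma_g^2,\qquad \theta=\frac1G\sum_g\frac{\sigma_g^4}{\bar\sigma^4}.
$$
A \emph{family} specifies a set of arrays for each $G$. We call it \emph{regular} if it satisfies the following assumption.

\begin{assumption}\label{as:reg}
Each of these conditions holds for all arrays in the family once $G$ is large enough, with a threshold that may depend on $p$, $D$, and $K$.
(i) $E_{\bar P}V$ lies in a fixed compact subset of $\mathcal O$, and $E_{\bar P}\|V\|^p\le C_p$ for each integer $p$.
(ii) For all integers $D,K\ge1$ there is $c>0$ such that
$$
\frac1G\sum_g\big|Ee^{ixf(V_g)}\big|\le1-c\min(x^2,1)\qquad\text{for }|x|\le G^K,
$$
whenever $f$ is a polynomial of degree at most $D$ whose coefficients are within $c$ of those of $v\mapsto\ell'v$.
\end{assumption}

Part (ii) is a Cram\'er condition only in directions close to the score. Section \ref{sec:sufficient} gives a primitive condition for it. Letting $x\to0$ shows that $\bar\sigma$ is bounded away from zero. A single law $Q$ is called regular if the arrays $(Q,\dots,Q)$ form a regular family. All $O(\cdot)$ terms are uniform over the family at hand.

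An \emph{array moment} is the average over $g$ of a product of moments of $P_g$. For example, $\theta$ is a function of array moments, but it is not a function of $\bar P$.

\begin{lem}\label{lem:exp}
For each smooth test there are functions $e_j(\eta;\bP)$ with the following properties. They are smooth functions of $\eta$ and of finitely many array moments, wherever $E_{\bar P}V\in\mathcal O$ and $\bar\sigma>0$. For each $J$ and each regular family on which $\eta=\sqrt G\{\tau(\bar P)-c_0\}$ is bounded,
\begin{equation}\label{eq:exp}
R_G(\bP)=\sum_{j=0}^J\eps^je_j(\eta;\bP)+O(\eps^{J+1}).
\end{equation}
If the test is two-sided and $c_+=c_-$ is even in $\eps$, then $e_j(0;\bP)=0$ for odd $j$.
\end{lem}
\begin{proof}Appendix \ref{app:exp}.\end{proof}

We write $e_j(\bP)=e_j(0;\bP)$, and $e_j(Q)$ for a constant array. A test has \emph{order $r$} on a set $\mathcal P$ of null laws if $e_j(Q)=0$ for $1\le j<r$ and all $Q\in\mathcal P$. For a regular $Q$, this just says that $R_G(Q)=\alpha+O(G^{-r/2})$.

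\subsection{Main Results}

\begin{thm}[Transfer]\label{thm:transfer}
Let a smooth test have order $r\ge1$ on $\mathcal P$. Consider a regular family in which each array satisfies $\sum_gw_gP_g\in\mathcal P$ for all $w$ in some neighborhood of the uniform weights. Then
$$
R_G(\bP)=R_G(\bar P)+O(G^{-r/2-1})=\alpha+O(G^{-r/2}).
$$
\end{thm}
\begin{proof}Appendix \ref{app:transfer}.\end{proof}

In the regression, $\mathcal P$ can be the random-design null model with $E[u\mid X]=0$. A refinement on that model then holds for heterogeneous clusters given $\mathbf X$, with the same leading error.

We next define the iterated pairs cluster bootstrap, following \citet{beran87}. Let $Q^*$ be the empirical law of $G$ independent draws from $Q$, and let $t(Q^*,Q)=\sqrt G\{\tau(Q^*)-\tau(Q)\}/\sigma(Q^*)$, set to zero if it is undefined. In the one-sided case put $S=t$ and $\Psi=\Phi$. In the symmetric case put $S=|t|$ and $\Psi=2\Phi-1$. Starting from $U_0(x;Q)=\Psi(x)$, define
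$$
C_k(v;Q)=\Pr\{U_k(S(Q^*,Q);Q^*)\le v\},\qquad U_{k+1}(x;Q)=C_k(U_k(x;Q);Q).
$$
The $k$-level test rejects when $U_k(S;\hat P)>1-\alpha$, with $S$ computed from the observed $t$. The percentile-$t$ pairs bootstrap is $k=1$, and the double bootstrap is $k=2$.

\begin{thm}[Pairs cluster bootstrap]\label{thm:boot}
Consider a regular family in which the null holds cluster by cluster. For each $k\ge1$, the $k$-level test has rejection probability $\alpha+O(G^{-(k+1)/2})$ in the one-sided case and $\alpha+O(G^{-k-1})$ in the symmetric case.
\end{thm}
\begin{proof}Appendix \ref{app:boot}.\end{proof}

These are the classical i.i.d.\ rates \citep{hall92}. They hold conditionally on $\mathbf X$, even though the bootstrap resamples the regressors.

\begin{rem}\label{rem:theta}
The test with the normal critical value has order $r=1$. The proof of Theorem \ref{thm:transfer} then shows that $e_1$ and $e_2$ depend only on $\bar P$, which explains the cancellation of $\theta$ in \citet{gu26}. The next coefficient is different. Take the one-sided test of a zero mean, with $\bar\sigma=1$ and $\gamma=E_{\bar P}V^3$. Then $e_1=-\gamma(2z^2+1)\phi(z)/6$, and Lemma \ref{lem:pool} gives
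$$
e_3(\bP)-e_3(\bar P)=\frac{(2z^2+1)\phi(z)}{6}\Big\{\frac{15}8\gamma(\theta-1)-\frac3{2G}\sum_g(\sigma_g^2-1)EV_g^3\Big\}.
$$
This term has no uniformly consistent estimator. Indeed, if the cluster laws are themselves drawn at random, the data are i.i.d., and the term vanishes for constant arrays. Theorems \ref{thm:transfer} and \ref{thm:boot} show that a test can be accurate to a higher order than any estimate of the null distribution of $t$.
\end{rem}

\begin{rem}\label{rem:smooth}
Some smoothness of the test is necessary. Consider rejecting with probability $2\alpha$ when the number of treated clusters is even, and never otherwise. Under i.i.d.\ sampling with treatment probability in $(0,1)$, the size error is exponentially small. Given the design, it equals $\alpha$.
\end{rem}

\subsection{A Sufficient Condition for Assumption \ref{as:reg}}\label{sec:sufficient}

\begin{prop}\label{prop:suff}
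Suppose Assumption \ref{as:reg}(i) holds. Suppose also that, for some $c>0$ and at least $cG$ clusters, $P_g$ dominates $c$ times the law of $V_g^0+UV_g^1$. Here $U$ is uniform on $[0,1]$ and independent of $(V_g^0,V_g^1)$, both vectors have norm at most $1/c$, and $|\ell'V_g^1|\ge c$. Then Assumption \ref{as:reg}(ii) holds.
\end{prop}
\begin{proof}Appendix \ref{app:suff}.\end{proof}

In the regression, the errors of a positive fraction of clusters need one continuous component that moves the score. The regressors may be discrete, and the covariance matrix of $V_g$ may be singular in a way that varies with $g$. The proposition also shows that a nondegenerate law becomes regular after convolution with $N(0,\varrho I)$ for any $\varrho>0$.

\section{Heterogeneous Effects}\label{sec:average}

\subsection{The Setup}

We now leave $E[Y_g\mid\mathbf X]$ unrestricted. With $\Pi=(G^{-1}\sum_gX_g'X_g)^{-1}$, the target is $\lambda'\beta$ for the projection coefficient $\beta=\Pi G^{-1}\sum_gX_g'E[Y_g\mid\mathbf X]$. The null then holds only on average.

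We collapse each cluster to the scalar $\psi_g=\lambda'\Pi X_g'Y_g$, whose sample mean is $\lambda'\hat\beta$. The vectors $X_g'X_g\Pi\lambda-\lambda$ sum to zero. Let $b_g$ be their coordinates in a basis of their span, chosen so that $G^{-1}\sum_gb_gb_g'=I$. We treat the dimension of $b_g$ as fixed. Projecting the means $E\psi_g$ on $(1,b_g)$ gives
\begin{equation}\label{eq:collapse}
E\psi_g=\lambda'\beta+b_g'\kappa+\mu_g,\qquad\sum_g\mu_g=0,\qquad\sum_g\mu_gb_g=0.
\end{equation}
If the original regression is correctly specified, every $\mu_g$ is zero.

In this section, $V_g$ collects $(b_g,b_gb_g',\psi_g,b_g\psi_g)$, and $\tau$ is the intercept in the regression of $\psi$ on $(1,b)$. The estimate is still $\lambda'\hat\beta$, but its standard error uses the residuals of the collapsed regression. The influence function at $\bar P$ is $\psi-\lambda'\beta-b'\kappa$. Hence $\sigma_g^2=\Var(\psi_g)$ and
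$$
\sigma^2(\bar P)=\bar\sigma^2(1+\delta^2),\qquad\text{where }\delta^2=\frac1{G\bar\sigma^2}\sum_g\mu_g^2 .
$$
The case without $b_g$, in which $V_g=\psi_g$, is the \emph{mean problem}. It includes tests of an average effect from independent matched-pair differences.

Let $Q_s$ be a path of laws whose moments are smooth in $s$, with $Q_0$ a null law. Substitute $Q_{u\eps}$ and $\eta=\{\tau(Q_{u\eps})-c_0\}/\eps$ into \eqref{eq:exp} and collect powers of $\eps$. This gives the expansion $\sum_j\eps^j\bar f_j(u)$ of the i.i.d.\ local power. For the path that shifts $\psi$ by $s$, define the slope coefficients
$$
d_j(Q_0)=\bar f_j'(0).
$$
A test has \emph{bias order $q$} if $d_j$ vanishes on all null laws for each $j<q$. A one-sided test has $d_0=\phi(z)/\sigma$, so only $q=0$ is possible. Every two-sided test has bias order at least one. In this section, ``order $r$'' refers to the set of all null laws.

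\subsection{Main Results}

\begin{thm}[Validity under the average null]\label{thm:average}
Consider a regular family satisfying \eqref{eq:collapse} with $\lambda'\beta=c_0$.
\begin{enumerate}
\item[(i)] A smooth test of order $r$ and bias order $q$ satisfies
$$R_G(\bP)\le\alpha+O(G^{-r/2}+G^{-q-1}).$$
\item[(ii)] For every $r$, there is a two-sided smooth test of order $r$ and bias order $r$ whose critical values are invariant to shifts of $\psi$. It satisfies $R_G(\bP)\le\alpha+O(G^{-r/2})$, and $R_G(\bP)=\alpha+O(G^{-r/2})$ when all $\mu_g$ are zero.
\item[(iii)] In the mean problem, a one-sided smooth test of order $r\ge3$ satisfies
$$R_G(\bP)\le\alpha+\frac{\phi(z)(\theta-1)}{8zG}+o(G^{-1}).$$
\end{enumerate}
\end{thm}
\begin{proof}Appendix \ref{app:average}.\end{proof}

The test in (ii) inverts to the interval $[\lambda'\hat\beta-\eps c_+\sigma,\ \lambda'\hat\beta+\eps c_-\sigma]$, with the functionals evaluated at $\hat P$. Under correct specification it has the same asymptotic length as the usual interval.

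These bounds are already sharp in the mean problem with $c_0=0$. Let $A$ and $B$ be positive continuous densities with mean zero and variances $\sigma_A^2$ and $\sigma_B^2$. Let $\Delta(x)=\frac32x1\{|x|\le1\}$, so that $A+\mu\Delta$ has mean $\mu$. Let $\mathcal N_G$ consist of the arrays with
$$
P_g\in\{A+\mu_g\Delta,\ B+\mu_g\Delta\},\qquad\sum_g\mu_g=0,\qquad|\mu_g\Delta|\le\tfrac12\min(A,B).
$$
This family is regular by Proposition \ref{prop:suff}. Put
$$
Q_w=wA+(1-w)B,\qquad\theta^*=\max_{0\le w\le1}\frac{w\sigma_A^4+(1-w)\sigma_B^4}{\sigma^4(Q_w)}.
$$
Note that $\theta^*>1$ whenever $\sigma_A\ne\sigma_B$.

\begin{thm}[Converse]\label{thm:lower}
\begin{enumerate}
\item[(i)] Consider any sequence of tests, possibly randomized and not necessarily smooth. Suppose that $R_G(Q_w+\eps u\Delta)\to\Phi(u/\sigma(Q_w)-z)$ for all $w$ and $u$, where $z=\Phi^{-1}(1-\alpha)$. Then
$$
\liminf_{G\to\infty}G\Big\{\sup_{\bP\in\mathcal N_G}R_G(\bP)-\inf_wR_G(Q_w)\Big\}\ge\frac{\phi(z)(\theta^*-1)}{8z}.
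$$
Every one-sided smooth test of order at least three attains this bound.
\item[(ii)] Let a smooth test have bias order $q$ and order $r>2q+2$. If $d_q$ is not constant on the null laws, then there are $A$, $B$, and $c>0$ such that $\sup_{\mathcal N_G}R_G(\bP)\ge\alpha+cG^{-q-1}$ for all large $G$.
\end{enumerate}
\end{thm}
\begin{proof}Appendix \ref{app:lower}.\end{proof}

By (i), a test with the local power of the one-sided $t$-test cannot both have size $\alpha+o(G^{-1})$ uniformly over the i.i.d.\ laws $Q_w$ and be valid up to $o(G^{-1})$ under the average null. In (ii), doubling $\psi$ halves $d_q$ for a scale invariant test, so $d_q$ is constant only if it is zero. For such tests, the order of local unbiasedness therefore determines the order of robustness to heterogeneous effects.

\begin{rem}\label{rem:slope}
The first slope coefficient in the mean problem is explicit. Let $Q$ have variance one and skewness $\gamma$. After a shift by $u\eps$, the event $t\le x$ is $\sqrt G\bar\psi-x(\hat\sigma-1)\le y$, where $y=x-u$ and $(\bar\psi,\hat\sigma)$ refer to the unshifted sample. Up to $O(\eps^2)$, the left side has first three cumulants $0$, $1-\eps\gamma x$, and $\eps\gamma$. The event thus has probability
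$$
\Phi(y)+\eps\gamma\phi(y)\{xy/2-(y^2-1)/6\}+O(\eps^2).
$$
Differentiating the coefficients in $u$ gives, for a two-sided test,
$$
d_1=-\frac{\phi(z)}{\sigma}\Big\{z(a_{+,1}-a_{-,1})+\frac23\gamma z^3\Big\}.
$$
This is not constant for symmetric tests. By \eqref{eq:bootsmooth} below and Theorem \ref{thm:lower}(ii), the $k$-level symmetric bootstrap over-rejects at the exact order $G^{-2}$ in the worst case for every $k\ge2$. Further iteration does not help. Taking $a_{+,1}=-a_{-,1}=-\gamma z^2/3$ removes $d_1$, which amounts to replacing $|t|$ by $|t+\hat\gamma z^2/(3\sqrt G)|$.
\end{rem}

\section{Conclusion}\label{sec:conclusion}

When the null holds cluster by cluster, higher-order accuracy of a smooth test needs to be verified only for i.i.d.\ data. When it holds on average, the slope of the i.i.d.\ power function determines how much of that accuracy remains.

The results assume a fixed number of regressors, bounded average moments of all orders, and a Cram\'er condition near the score. They exclude dominant clusters and lattice scores. They are also asymptotic, and so are compatible with the poor behavior of the pairs bootstrap with very few clusters reported by \citet{cgm08}. We have not studied finite-sample performance.

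\appendix
\section{Proofs}

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(G^{-K})$ for every $K$. In a regular family, the Marcinkiewicz--Zygmund inequality shows that $\eps\sum_g\{f(V_g)-Ef(V_g)\}$ has bounded moments of all orders for each polynomial $f$. Thus each moment of $\hat P$ is within $\eps^{1/2}$ of the corresponding moment of $\bar P$ w.o.p. Array moments are bounded by H\"older's inequality.

\subsection{Proof of Lemma \ref{lem:exp}}\label{app:exp}

The formal expansion below is the usual one \citep{bg78}. To validate it under a directional Cram\'er condition, we use the method of nonstationary phase. See \citet{bairao91} for a different partial Cram\'er condition.

\begin{lem}\label{lem:edge}
Let $h(Q,\eps)$ be a polynomial in $\eps$ whose coefficients are smooth functionals, and let
$$
T_h=\sqrt G\{\tau(\hat P)-\tau(\bar P)\}-h(\hat P,\eps)+h(\bar P,\eps).
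$$
There are $F_j(y;\bP)$, smooth in $y$ and in finitely many array moments, such that $F_0=\Phi(y/\bar\sigma)$ and, in every regular family,
$$
\sup_y\Big|\Pr(T_h\le y)-\sum_{j=0}^J\eps^jF_j(y;\bP)\Big|=O(\eps^{J+1}).
$$
If $h$ depends smoothly on a parameter in a compact set, the bound is uniform and the $F_j$ are smooth in that parameter. If $h$ is even in $\eps$, the coefficients for $-T_{-h}$ are $(-1)^jF_j$.
\end{lem}

\begin{proof}
Let $Z_g\in\mathbb R^n$ list the monomials in $V_g$ up to the degree used by $h$, and pad $\ell$ with zeros so that $\ell'Z_g=\ell'V_g$. Put $\xi=\eps\sum_g(Z_g-EZ_g)$, with covariance $\Sigma$ and characteristic function $\varphi$. Let $L=\eps^{-1/12}$ and $K=J+1$, and fix an integer $M\ge2K+2$.

We have $\|\xi\|\le L$ w.o.p. On this event, Taylor's theorem gives $T_h=\tilde T+O(\eps^{M+1}L^{M+2})=\tilde T+O(\eps^K)$, where
$$
\tilde T=\ell'\xi+W(\xi),\qquad W=\sum_{j=1}^M\eps^jW_j,
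$$
and $W_j$ is a polynomial of degree at most $j+1$ with bounded coefficients. We estimate $Ee^{ix\tilde T}$ in two ranges.

\emph{Step 1: $|x|\le L^2$.} Since $\xi$ has bounded moments,
\begin{equation}\label{eq:low}
Ee^{ix\tilde T}=\sum_{k=0}^M\frac{(ix)^k}{k!}E\big[W(\xi)^ke^{ix\ell'\xi}\big]+O(|\eps x|^{M+1}).
\end{equation}
Each expectation on the right is a combination of derivatives of $\varphi$ at $x\ell$.

Let $\|a\|\le CL^2$. Because $\max_gE\|Z_g\|=O(G^{1/4})$, the characteristic function of $Z_g-EZ_g$ at $\eps a$ is within $1/2$ of one. The $k$th derivatives of its logarithm there are $O(E\|Z_g\|^k)$. Summing Taylor expansions over $g$ gives
$$
\log\varphi(a)=-\tfrac12a'\Sigma a+\sum_{j=1}^M\eps^j\frac{\kappa_{j+2}(ia)}{(j+2)!}+O(\eps^{M+1}L^{2M+6}),
$$
where $\kappa_k$ is the average $k$th cumulant form of the $Z_g$. The same bound holds for each derivative of the remainder. The $j$th summand and its derivatives are $O((\eps L^6)^j)$, and $\eps L^6=\eps^{1/2}$. We may therefore exponentiate and keep the powers of $\eps$ up to $M$. The resulting error in $\partial^\nu\varphi(a)$ is $O(\eps^{(M+1)/2}L^{2|\nu|})$.

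In \eqref{eq:low}, $\partial^\nu\varphi$ is multiplied by terms $x^k\eps^j$ with $k\le j$ and $|\nu|\le2j$. For these, $|x|^k\eps^jL^{2|\nu|}\le1$. Consequently,
\begin{equation}\label{eq:cf}
Ee^{ix\tilde T}=e^{-\bar\sigma^2x^2/2}\Big\{1+\sum_{j=1}^M\eps^jp_j(ix)\Big\}+O(\eps^{(M+1)/2}).
\end{equation}
Here $p_j$ is a polynomial with $p_j(0)=0$ that does not depend on $M\ge j$. Its coefficients are polynomials in the average cumulants and in the derivatives of $\tau$ and $h$ at $\bar P$. For $j\ge1$, let $F_j$ vanish at $-\infty$ and have Fourier--Stieltjes transform $p_j(ix)e^{-\bar\sigma^2x^2/2}$. It has the stated smoothness.

\emph{Step 2: $L^2\le|x|\le\eps^{-K}$.} Let $\chi$ be a smooth cutoff that equals one on the unit ball and vanishes outside the ball of radius two. Put $f(y)=\chi(y/L)e^{ixW(y)}$. Up to an error smaller than every power of $\eps$, $Ee^{ix\tilde T}$ equals
$$
E\big[f(\xi)e^{ix\ell'\xi}\big]=(2\pi)^{-n}\int\hat f(a)\,\varphi(x\ell+a)\,da .
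$$
On $\|y\|\le2L$, all derivatives of $W$ of positive order are $O(\eps L)$. With $N=1+|x|\eps L$, it follows that $|\partial^\nu f|\le C_\nu N^{|\nu|}$. Integration by parts gives $|\hat f(a)|\le C_kL^n(N/\|a\|)^k$ for every $k\ge0$. The region $\|a\|>NL$ therefore contributes $O(N^nL^{2n-k})$ for every $k>n$, which is smaller than every power of $\eps$.

In the remaining region, $\|a/x\|\le L^{-1}+\eps L^2\to0$. Assumption \ref{as:reg}(ii) thus applies to the polynomial $(\ell+a/x)'Z$. By the arithmetic--geometric mean inequality,
$$
|\varphi(x\ell+a)|\le\{1-c\min(\eps^2x^2,1)\}^G\le e^{-cL^4}.
$$
Hence $Ee^{ix\tilde T}$ is smaller than every power of $\eps$. So is the main term of \eqref{eq:cf}, and \eqref{eq:cf} extends to $|x|\le\eps^{-K}$.

\emph{Step 3: inversion.} Esseen's smoothing inequality \citep[Section XVI.3]{feller71} compares a distribution function with an approximant that has the same limits and a bounded derivative. It bounds their uniform distance by a constant times $\int_{|x|\le\eps^{-K}}|D(x)/x|\,dx+\eps^K$, where $D$ is the difference of their transforms. We use $D(x)=O(|x|)$ for $|x|\le\eps^K$ and \eqref{eq:cf} elsewhere, and obtain $O(\eps^K)$. Replacing $\tilde T$ by $T_h$ and dropping the terms with $j>J$ also costs $O(\eps^K)$. All bounds are uniform in a compact parameter.

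Finally, regard $T_h$ as a function of $(\xi,\eps)$. If $h$ is even in $\eps$, then $-T_{-h}(\xi,\eps)=T_h(-\xi,-\eps)$. Replacing $\xi$ by $-\xi$ multiplies $\eps^j\kappa_{j+2}$ by $(-1)^j$. So the series \eqref{eq:cf} for $-T_{-h}$ is the series for $T_h$ with $\eps$ replaced by $-\eps$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:exp}]
With $h=c_+\sigma$, the event $t>c_+(\hat P)$ is $T_h>h(\bar P,\eps)-\eta$. With $h=c_-\sigma$, the event $t<-c_-(\hat P)$ is $-T_{-h}>h(\bar P,\eps)+\eta$. The two events are disjoint w.o.p. Apply Lemma \ref{lem:edge} and expand the arguments of the $F_j$ in $\eps$. The parity statement follows from the last sentence of that lemma.
\end{proof}

In particular, $e_0(\bP)$ is $1-\Phi(z\sigma(\bar P)/\bar\sigma)$ for a one-sided test and twice this for a two-sided test. Thus $e_0(Q)=\alpha$.

\subsection{Proof of Proposition \ref{prop:suff}}\label{app:suff}

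\begin{proof}
Condition on $(V_g^0,V_g^1)$. If the coefficients of $f$ are close enough to those of $\ell'v$, then $p(u)=f(V_g^0+uV_g^1)$ satisfies $c/2\le|p'|\le C$ on $[0,1]$. So $p(U)$ has density at least $1/C$ on an interval of length at least $c/2$. For an independent copy $U'$, the density of $p(U)-p(U')$ is then bounded below on $[-c/4,c/4]$. Therefore
$$
1-|Ee^{ixp(U)}|^2=E\big[1-\cos\big(x\{p(U)-p(U')\}\big)\big]\ge c'\min(x^2,1).
$$
Averaging over $(V_g^0,V_g^1)$, the rest of $P_g$, and the clusters gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}\label{app:transfer}

The main tool is an identity between the heterogeneous and the i.i.d.\ coefficients. We state it along paths, as Theorem \ref{thm:average} will need this.

Fix $n$ paths of laws $P_1^s,\dots,P_n^s$ whose moments are smooth in $s$. For a probability vector $w$, define the array moments, $\bar\sigma$, and $e_j(\eta;w,\bP^s)$ by replacing averages over $g$ with $w$-weighted averages. Put $\bar P_w^s=\sum_gw_gP_g^s$. Let $\mathcal W$ be an open subset of the interior of the simplex on which, at $s=0$, $\bar P_w^0$ is a null law and $\bar\sigma>0$. Then
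$$
\eta=\{\tau(\bar P_w^{u\eps})-c_0\}/\eps
$$
is smooth in $(w,u,\eps)$ near $\eps=0$. Let $f_j(w,u)$ and $\bar f_j(w,u)$ be the coefficients of $\eps^j$ in the Taylor series of
$$
\sum_i\eps^ie_i(\eta;w,\bP^{u\eps})\qquad\text{and}\qquad\sum_i\eps^ie_i(\eta;\bar P_w^{u\eps}),
$$
respectively.

\begin{lem}[Pooling identity]\label{lem:pool}
There are linear differential operators $\cB_k$ in $w$, each annihilating constants, such that on $\mathcal W$,
\begin{equation}\label{eq:pool}
\bar f_j=f_j+\sum_{1\le k\le j/2}\cB_kf_{j-2k}.
\end{equation}
Moreover, $\cB_1f=\frac12\sum_gw_gD_g^2f$, where $D_g^2f$ is the second derivative of $f$ along the vector from $w$ to the $g$th vertex of the simplex.
\end{lem}

\begin{proof}
First convolve every $P_g^s$ with $N(0,\varrho I)$. This changes no mean. Fix $(w,u)$ and take a sample size $N\to\infty$, with $\eps=N^{-1/2}$.

An i.i.d.\ sample from $\bar P_w^{u\eps}$ can be generated by drawing $N$ labels from $w$ and then drawing each observation from the law with its label. Given the labels, the sample is a heterogeneous array whose array moments are weighted by the label frequencies $\hat w$. Outside an event of exponentially small probability, $\hat w$ lies in a compact neighborhood $\mathcal K\subset\mathcal W$ of $w$. These arrays form a regular family by Proposition \ref{prop:suff}. Applying \eqref{eq:exp} once unconditionally and once given the labels, we get
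\begin{equation}\label{eq:mix}
\sum_{j\le J}\eps^j\bar f_j(w,u)=\sum_{j\le J}\eps^jE\big[f_j(\hat w,u)1\{\hat w\in\mathcal K\}\big]+O(\eps^{J+1}).
\end{equation}

A central moment of $\hat w$ of order $m$ is a polynomial in $1/N$ and $w$, and it is $O(N^{-m/2})$. Taylor's theorem therefore gives the classical expansion of Bernstein polynomials,
$$
E\big[f(\hat w)1\{\hat w\in\mathcal K\}\big]=f(w)+\sum_{1\le k\le J/2}\eps^{2k}\cB_kf(w)+O(\eps^{J+1}).
$$
The multinomial covariance gives the formula for $\cB_1$. Substituting into \eqref{eq:mix} and comparing powers of $\eps$ proves \eqref{eq:pool} for the convolved laws.

Their moments are polynomials in $\varrho$ and the original moments. Both sides of \eqref{eq:pool} are thus continuous at $\varrho=0$, and we let $\varrho\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:transfer}]
Fix $G$ and an array in the family. Apply Lemma \ref{lem:pool} with $n=G$, the constant paths $P_g^s=P_g$, and a small neighborhood $\mathcal W$ of the uniform weights. By hypothesis, $\bar f_0=\alpha$ and $\bar f_j=0$ on $\mathcal W$ for $1\le j<r$.

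Induction on $j$ in \eqref{eq:pool} gives $f_j=\bar f_j$ for all $j\le r+1$. Indeed, each $f_{j-2k}$ in the sum has index below $r$, so it is constant and is annihilated by $\cB_k$. At the uniform weights, this says that
\begin{equation}\label{eq:equal}
e_j(\bP)=e_j(\bar P)\qquad\text{for }0\le j\le r+1.
\end{equation}
This identity is exact, so it does not matter that $\mathcal W$ depends on $G$. The arrays $(\bar P,\dots,\bar P)$ form a regular family by the triangle inequality. The theorem follows from \eqref{eq:exp} with $J=r+1$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:boot}}\label{app:boot}

\begin{lem}\label{lem:inherit}
For every regular family, there is a regular family of constant arrays that contains $(\hat P,\dots,\hat P)$ w.o.p.
\end{lem}

\begin{proof}
Concentration of sample moments gives each condition of Assumption \ref{as:reg}(i) for $\hat P$ w.o.p., with a slightly larger compact set and larger constants. It also gives $\hat\ell=\ell+O(\eps^{1/2})$, where $\hat\ell=\nabla\tau(E_{\hat P}V)$.

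Fix $D$ and $K$, and let $c$ be the constant of the original family. Consider the polynomials $f$ within $c$ of $\ell'v$. They include those within $c/2$ of $\hat\ell'v$ w.o.p. Letting $x\to0$ in Assumption \ref{as:reg}(ii) shows that $\Var_{\bar P}f\ge2c$. So w.o.p., for all these $f$, we have $\Var_{\hat P}f\ge c$ and $E_{\hat P}|f|^3\le C$. Taylor's theorem then gives $|E_{\hat P}e^{ixf}|\le1-cx^2/4$ for $|x|\le x_0$, with a fixed $x_0>0$.

For $x_0\le|x|\le G^K$, the function $(x,f)\mapsto(E_{\hat P}-E_{\bar P})e^{ixf}$ has Lipschitz constant $O(G^K)$ w.o.p. Hoeffding's inequality and a union bound over a grid of polynomial size show that it is uniformly $O(G^{-1/4})$ w.o.p. Since $|E_{\bar P}e^{ixf}|\le1-c\min(x_0^2,1)$, condition (ii) for $(D,K)$ holds for $\hat P$ w.o.p., with a smaller fixed constant.

Enumerate these countably many conditions. Choose $i_G\le G$ tending to infinity so slowly that each of the first $i_G$ conditions fails with probability at most $G^{-i_G}$. The laws that satisfy the first $i_G$ conditions form the required family.
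\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:boot}]
Call a function of $(x,Q,G)$ \emph{expandable} if it has an expansion in powers of $\eps$ to every order, with coefficients jointly smooth in $x$ and finitely many moments of $Q$. The remainder must be uniform over $x$ in compact sets and over every regular family of constant arrays. For $U_k$, the variable $x$ ranges over $\mathbb R$ in the one-sided case and $(0,\infty)$ in the symmetric case. For $C_k$, it ranges over $(0,1)$.

\emph{Step 1: the bootstrap is approximated by smooth tests.} Suppose that $U_k$ is expandable with leading term $\Psi$, as holds for $k=0$. Since $\Psi'>0$, inverting its series gives
$$
c_k(v;Q)=\Psi^{-1}(v)+\sum_{j=1}^J\eps^ja_j(v;Q)
$$
with smooth coefficients. For a large constant $M$, uniformly over $v$ in a compact set and $Q$ in a regular family,
$$
U_k(c_k-M\eps^{J+1};Q)<v<U_k(c_k+M\eps^{J+1};Q).
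$$
The function $U_k(\cdot;Q)$ is nondecreasing. By Lemma \ref{lem:inherit}, the event $U_k(S;\hat P)\le v$ therefore lies between the two events $S\le c_k(v;\hat P)\pm M\eps^{J+1}$ w.o.p. By Lemma \ref{lem:edge}, the probabilities of these two events have the same expansion through $\eps^J$. Hence, in every regular family with $\tau(\bar P)=c_0$,
\begin{equation}\label{eq:bootsmooth}
\Pr\{U_k(S;\hat P)\le v\}=\Pr\{S\le c_k(v;\hat P)\}+O(\eps^{J+1}).
\end{equation}

Apply this to constant arrays with $c_0=\tau(Q)$. Lemma \ref{lem:edge}, with $v$ as a parameter, shows that $C_k$ is expandable with leading term $v$. By composition, $U_{k+1}$ is expandable with leading term $\Psi$, which completes the induction. In the symmetric case, the parity statement of Lemma \ref{lem:exp} shows inductively that the series for $U_k$, $c_k$, and $C_k$ contain only even powers.

\emph{Step 2: i.i.d.\ accuracy.} This step adapts the argument of \citet{hallmartin88}. Suppose that the series for $C_k(v;Q)$ is $v+\eps^rb(v;Q)+\cdots$ for all nondegenerate $Q$, with $r\ge1$. Fix a regular law $Q$, sample from it, and set
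$$
v_\pm=v-\eps^rb(v;Q)\pm M\eps^{r+1/2}.
$$
We have $b(v_\pm;\hat P)=b(v;Q)+O(\eps^{1/2})$ w.o.p. For large $M$, Lemma \ref{lem:inherit} then gives $C_k(v_-;\hat P)<v<C_k(v_+;\hat P)$ w.o.p. By monotonicity, the event $U_{k+1}(S;\hat P)\le v$ lies between the events $U_k(S;\hat P)\le v_\pm$ w.o.p. These have probabilities $C_k(v_\pm;Q)=v+O(\eps^{r+1/2})$.

The coefficients of $\eps,\dots,\eps^r$ in $C_{k+1}$ therefore vanish for regular $Q$. Gaussian convolution and continuity extend this to all nondegenerate $Q$. Each level thus raises $r$ by one, and by two in the symmetric case because of parity. The starting values at $k=0$ are $r=1$ and $r=2$.

\emph{Step 3: transfer.} For large $J$, the smooth test with critical value $c_k(1-\alpha;\cdot)$ has order $k+1$, or $2k+2$ in the symmetric case, on all null laws. Theorem \ref{thm:transfer} and \eqref{eq:bootsmooth} finish the proof.
\end{proof}

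\subsection{Proof of Theorem \ref{thm:average}}\label{app:average}

\begin{lem}\label{lem:path}
In the model of Section \ref{sec:average}, let a smooth test have order $r$. For any path $Q_s$ with smooth moments that starts at a null law,
$$
\bar f_j'(0)=\dot\tau\,d_j(Q_0)\quad\text{for }j\le r,\qquad\text{where }\dot\tau=\tfrac{d}{ds}\tau(Q_s)\big|_{s=0}.
$$
\end{lem}

\begin{proof}
By the chain rule, $\bar f_j'(0)$ is linear in the velocity of the moments at $s=0$. Shifting $\psi$ by $c_0-\tau(Q_s)$ turns $Q_s$ into a path of null laws. The velocity of $Q_s$ is the velocity of this null path plus $\dot\tau$ times that of the shift path. Along the null path, $\eta=0$ and the series is $\alpha+\eps^re_r(Q_0)+O(\eps^{r+1})$. Its coefficients through $\eps^r$ do not depend on $u$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:average}]
(i) Let $\bP^s$ be the array obtained by replacing $\psi_g$ with $\psi_g-(1-s)\mu_g$. Then $\bP^1=\bP$, and $\bP^0$ satisfies the null cluster by cluster. By \eqref{eq:collapse}, the pooled mean of $V$ and the value of $\bar\sigma$ do not depend on $s$. Put $H_j(s)=e_j(\bP^s)$. The proof of \eqref{eq:equal} gives $H_j(0)=0$ for $1\le j<r$.

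Apply Lemma \ref{lem:pool} to the paths $P_g^s$ near the uniform weights $w_0$. By Lemma \ref{lem:path},
\begin{equation}\label{eq:slope}
\partial_u\bar f_j(w,0)=\dot\tau(w)\,d_j(\bar P_w^0)\quad\text{for }j\le r,\qquad\text{and}\qquad\dot\tau(w_0)=0.
\end{equation}
Differentiate \eqref{eq:pool} in $u$, and consider indices $j\le r$. For $j<q$, induction shows that $\partial_uf_j(\cdot,0)$ vanishes identically. For $j\le q+1$, the sum in the differentiated identity therefore vanishes, and \eqref{eq:slope} gives $\partial_uf_j(w_0,0)=0$. At $w_0$ we have $\eta=0$, so $\partial_uf_{j+1}(w_0,0)=H_j'(0)$. We conclude that
\begin{equation}\label{eq:first}
H_j'(0)=0\qquad\text{for }j\le\min(q,r-1).
\end{equation}

Next we bound the derivatives of $H_j$ on $[0,1]$. The first and second $s$-derivatives of an array moment of $\bP^s$ are bounded by $G^{-1}\sum_g|\mu_g|M_g$ and $G^{-1}\sum_g\mu_g^2M_g$, where $M_g=C(1+E\|V_g\|^p)$ for some $p$. The average of $M_g^4$ is bounded, so $\max_gM_g=O(G^{1/4})$. The array moments stay in a compact subset of the domain of $e_j$. Hence $H_j'=O(\delta)$ and $H_j''=O(G^{1/4}\delta^2)$, and \eqref{eq:exp} gives
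\begin{equation}\label{eq:weak}
R_G(\bP)=e_0(\bP)+\sum_{j=1}^{r-1}\eps^jH_j'(0)+O(\eps^{1/2}\delta^2+\eps^r).
\end{equation}
Here $e_0(\bP)$ is one or two times $1-\Phi(z\sqrt{1+\delta^2})$. Since $\delta$ is bounded, $e_0(\bP)\le\alpha-c\delta^2$. By \eqref{eq:first}, for large $G$,
$$
R_G(\bP)\le\alpha-\tfrac c2\delta^2+C\eps^{q+1}\delta+C\eps^r\le\alpha+O(\eps^{2q+2}+\eps^r).
$$

(ii) Start from $c_\pm=z$, for which $e_0=\alpha$ and $d_0=0$ on null laws. Suppose that $e_1,\dots,e_{j-1}$ and $d_0,\dots,d_{j-1}$ vanish on null laws, and add $\eps^ja_\pm$ to $c_\pm$.

Sample from a regular null law $Q$ shifted by $u\eps$. Then $a_\pm(\hat P)=a_\pm(Q)+O(\eps^{1/2})$ w.o.p. Bound the added terms above and below by these constants, and apply Lemma \ref{lem:edge} with an additive constant in the critical value as a parameter. The power changes by
$$
-\eps^j\big\{a_+(Q)\phi(z-u/\sigma)+a_-(Q)\phi(z+u/\sigma)\big\}+o(\eps^j).
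$$
So the coefficients of lower order do not change, $e_j$ falls by $\phi(z)(a_++a_-)$, and $d_j$ falls by $z\phi(z)(a_+-a_-)/\sigma$. By Gaussian convolution and continuity, this holds for all null laws. Both coefficients are removed by
$$
a_\pm=\frac{e_j\pm\sigma d_j/z}{2\phi(z)}.
$$
For a general $Q$, we evaluate the right side after shifting $\psi$ by $c_0-\tau(Q)$. This defines shift invariant smooth functionals. Repeating the step up to $j=r-1$ gives the test. The two bounds follow from (i) and Theorem \ref{thm:transfer}.

(iii) In the mean problem, $\dot\tau(w)=\sum_gw_g\mu_g$ and $d_0(\bar P_w^0)=\phi(z)(\sum_gw_g\sigma_g^2)^{-1/2}$. By \eqref{eq:pool} with $j=2$, \eqref{eq:slope}, and the Cauchy--Schwarz inequality,
$$
H_1'(0)=-\cB_1(\dot\tau d_0)(w_0)=\frac{\phi(z)}{2\bar\sigma^3}\,\frac1G\sum_g\mu_g(\sigma_g^2-\bar\sigma^2)\le\frac{\phi(z)}2\,\delta\sqrt{\theta-1}.
$$
The last display in the proof of (i) shows that $R_G(\bP)\le\alpha$ unless $\delta\le C'\eps$, for a constant $C'$. If $\delta\le C'\eps$, then \eqref{eq:weak} gives
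$$
R_G(\bP)\le\alpha+\frac{\phi(z)}2\big\{\eps\delta\sqrt{\theta-1}-z\delta^2\big\}+O(\eps^{5/2}).
$$
The term in braces is at most $\eps^2(\theta-1)/(4z)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{app:lower}

For an arbitrary test, let $\pi(w,u)=R_G(Q_w+\eps u\Delta)$ and $\pi_k(w)=\partial_u^k\pi(w,0)$. Write $v(w)=w(1-w)$.

\begin{lem}\label{lem:lower}
Each $\partial_u^k\pi$ is bounded, uniformly over tests, $w$, bounded $u$, and large $G$. Let $\omega$ be a smooth probability density with compact support in $(0,1)$. Uniformly over tests and bounded $s$,
$$
\sup_{\mathcal N_G}R_G\ge\int\omega\pi_0+\frac1G\Big\{s\int(\omega v)'\pi_1-\frac{s^2}2\int\omega v\,\pi_2\Big\}-O(s^2\eps^3).
$$
\end{lem}

\begin{proof}
For $p\in\{0,1/G,\dots,1\}$, let $\rho(p,u)$ be the rejection probability when $pG$ clusters, chosen uniformly at random, have density $A+\eps\{(1-p)s+u\}\Delta$ and the others have density $B+\eps(u-ps)\Delta$. At $u=0$ the means sum to zero. So $\rho(p,0)\le\sup_{\mathcal N_G}R_G$ for large $G$.

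Given the chosen clusters, let $P_g$ be the density of $\psi_g$. The $k$th $u$-derivative of the joint density, divided by the joint density, is $k!\eps^k$ times the $k$th elementary symmetric polynomial in the variables $\Delta(\psi_g)/P_g(\psi_g)$. These variables are independent, centered, and bounded. The $L^2$ norm of the ratio is thus at most $k!\eps^k\binom Gk^{1/2}C^k=O(1)$. Hence each $\rho_k=\partial_u^k\rho$ is bounded. The same argument applies to $\pi$.

Now write
$$
Q_w+\eps u\Delta=w\big[A+\eps\{(1-w)s+u\}\Delta\big]+(1-w)\big[B+\eps(u-ws)\Delta\big].
$$
Let $pG$ be the binomial number of draws from the first component, let $E_w$ denote expectation over $p$, and put $x=(p-w)s$. Conditioning on $p$ gives $\pi(w,u)=E_w\rho(p,u+x)$, so $\pi_k(w)=E_w\rho_k(p,x)$. In what follows, $\rho_k$ is evaluated at $(p,x)$. A Taylor expansion about $x$ gives
\begin{equation}\label{eq:taylor}
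E_w\rho(p,0)=\pi_0-E_w[x\rho_1]+\tfrac12E_w[x^2\rho_2]+O(|s|^3\eps^3).
\end{equation}

Differentiating the binomial probabilities shows that, for any $F(p,w)$ smooth in $w$,
$$
E_w[xF]=\frac{sv}G\big\{\partial_wE_wF-E_w\partial_wF\big\}.
$$
The choices $F=\rho_1$ and $F=x\rho_2$ give
$$
E_w[x\rho_1]=\frac{sv}G(\pi_1'+s\pi_2),\qquad
E_w[x^2\rho_2]=\frac{sv}G\big\{\partial_wE_w[x\rho_2]+s\pi_2+sE_w[x\rho_3]\big\}.
$$
Since $E_w|x|\le|s|\eps$, integration by parts yields
$$
\int\omega E_w[x^2\rho_2]=\frac{s^2}G\int\omega v\,\pi_2+O(s^2\eps^3).
$$
Integrate \eqref{eq:taylor} against $\omega$ and use $-\int\omega v\,\pi_1'=\int(\omega v)'\pi_1$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
(i) Write $\sigma_w=\sigma(Q_w)$. All $u$-derivatives of $\pi$ are bounded, so pointwise convergence of $\pi(w,\cdot)$ implies convergence of its derivatives. Thus $\pi_1(w)\to\phi(z)/\sigma_w$ and $\pi_2(w)\to z\phi(z)/\sigma_w^2$. By Lemma \ref{lem:lower}, dominated convergence, and integration by parts, the limit inferior in the theorem is at least
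$$
\phi(z)\int\omega v\Big\{\frac{s(\sigma_A^2-\sigma_B^2)}{2\sigma_w^3}-\frac{zs^2}{2\sigma_w^2}\Big\}\,dw .
$$
Let $\omega$ concentrate at a point $w\in(0,1)$, and take $s=(\sigma_A^2-\sigma_B^2)/(2z\sigma_w)$ at that point. The bound tends to
$$
\frac{\phi(z)}{8z}\cdot\frac{w(1-w)(\sigma_A^2-\sigma_B^2)^2}{\sigma_w^4}.
$$
The supremum of the second factor over $w$ is $\theta^*-1$.

For attainment, a one-sided smooth test of order at least three has the stated limiting power by \eqref{eq:exp}, and $R_G(Q_w)=\alpha+O(\eps^3)$ uniformly in $w$. On $\mathcal N_G$ we have $\theta\le\theta^*+O(\delta)$, and over-rejection requires $\delta=O(\eps)$. Theorem \ref{thm:average}(iii) now gives the matching upper bound.

(ii) Choose null laws $A$ and $B$ with $d_q(A)\ne d_q(B)$. By Gaussian convolution and continuity, we may take them to have positive continuous densities. The derivative of $w\mapsto d_q(Q_w)$ has a strict sign on some interval. For $\omega$ supported in that interval,
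$$
D=\int(\omega v)'\,d_q(Q_w)\,dw\ne0.
$$

By \eqref{eq:exp}, $\pi(w,u)$ differs from its series through $\eps^J$ by $O(\eps^{J+1})$, uniformly in $w$ and $|u|\le1$. Both have bounded second derivatives in $u$. A difference quotient with step $\eps^{(J+1)/2}$ shows that their first derivatives at zero differ by $O(\eps^{(J+1)/2})$. Taking $J$ large and using Lemma \ref{lem:path}, we obtain $\pi_1(w)=\eps^qd_q(Q_w)+O(\eps^{q+1})$. Also $\pi_0=\alpha+O(\eps^r)$. Lemma \ref{lem:lower} therefore gives, for some $C>0$,
$$
\sup_{\mathcal N_G}R_G\ge\alpha+\eps^2\big\{s\eps^q(D+o(1))-Cs^2\big\}-O(\eps^r).
$$
Take $s=D\eps^q/(2C)$. Since $r>2q+2$, the right side is $\alpha+\{D^2/(4C)+o(1)\}G^{-q-1}$.
\end{proof}

\end{document}
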